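\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Pc}{\mathcal{P}}

\begin{document}

\title{\bf A Short Proof of Honest Coverage in Nonparametric IV Regression and Other Ill-Posed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the coverage theorem of \citet{babii} for two uniform confidence sets centered at the Tikhonov estimator of a nonparametric instrumental variable regression. The original proof treats one set with a data-driven concentration inequality and the other with Gaussian and bootstrap couplings. We treat both at once, using a deterministic error bound, three second-moment estimates, and Markov's inequality. The conclusion is stronger: the coverage bound $1-\gamma-O(\delta_n)$ becomes $1-O(\delta_n)$, with the same $\delta_n$, and it holds for the bootstrap set as well. The same error bound gives the coverage theorems for functional regressions and density deconvolution.
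\end{abstract}

\noindent\textbf{JEL classification:} C14, C36

\section{Introduction}
This paper revisits uniform inference on the function $\varphi$ in the nonparametric instrumental variable (NPIV) model
\begin{equation}\label{eq:model}
Y=\varphi(Z)+U,\qquad \E[U|W]=0.
\end{equation}
Here $\varphi$ solves an integral equation $T\varphi=r$ of the first kind, and it can be estimated by Tikhonov regularization with a parameter $\alpha\to0$; see \citet{darolles}. \citet{babii} constructs two confidence bands around this estimator, one from a concentration inequality and one from the multiplier bootstrap. His main result, Theorem 3.1, states that both cover $\varphi$ with asymptotic probability at least $1-\gamma$, uniformly over a class of models, and gives an explicit coverage error $\delta_n$ for the first.\footnote{Statement numbers in \citet{babii} refer to the version dated October 24, 2019.}

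The original proof studies the distribution of the supremum of an empirical process. It uses a Rademacher concentration inequality from \citet{kolt}, two coupling theorems and an anti-concentration inequality from \citet{cck14,cck16}, entropy bounds, and a uniform risk bound from \citet{bf}. We show that none of these is needed. Both half-widths contain the same deterministic summand, which was included to absorb remainder terms. Under the hypotheses of the theorem, this summand dominates the \emph{whole} estimation error.

The reason is easiest to see when $T$ is known and has an $M$-Lipschitz kernel on $[0,1]^2$. An error $x$ in $r$ changes the estimator by $v=T^*(\alpha I+TT^*)^{-1}x$. The bands are scaled according to the bound $\|v\|_\infty=O(\|x\|/\alpha)$, where $\|\cdot\|$ is the $L_2$ norm. But $\|v\|\le\|x\|/\sqrt\alpha$, and $v$ has Lipschitz constant at most $M\|x\|/\alpha$. Comparing $v$ with its average over an interval of length $\ell$ gives
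\[
\|v\|_\infty\le\left(\sqrt{\alpha/\ell}+M\ell\right)\frac{\|x\|}{\alpha}.
\]
For $\ell=\alpha^{1/3}$ we gain a factor of order $\alpha^{1/3}$. After this gain, a moment bound on $\|x\|$ is all that coverage requires. The work below consists in carrying this calculation over to an estimated operator without strengthening the conditions on the tuning parameters.

\paragraph{Contribution and related literature.}
We prove both assertions of Theorem 3.1 of \citet{babii}, for every $\gamma\in(0,1)$, and show that both coverage probabilities are in fact $1-O(\delta_n)$. We also recover his other two coverage theorems, 4.1 and 4.3. The only exponential inequality we use is that of \citet{hoeffding} for a sum of random signs. Our argument bypasses the abstract Theorems A.1 and A.3 through which the original proof passes. We do not reprove those, nor the separate results on diameters.

The closest earlier work is \citet{babii} itself, together with \citet{bf}. Their uniform risk bound contains a term of the same order as the width of the concentration-based band, so it cannot give coverage by itself. Early versions of both papers calibrate a different band by a Gaussian approximation to an $L_2$ norm. Bands for other NPIV estimators are studied by \citet{hl}, \citet{cc}, and \citet{lob}, all by means of the bootstrap.

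Our tools are classical. Bounding a supremum by an $L_2$ norm and a smoothness norm is interpolation in the style of \citet{nirenberg}. Related embedding arguments give uniform rates for penalized estimators in \citet{gs} and \citet{fs}. The use of the range of $T^*$ to obtain uniform convergence appears in \citet{groetsch}, and our bound on the regularization bias repeats the short argument for Proposition 3.1 of \citet{babii}. To handle the estimated operator we borrow the usual energy identity for penalized saddle-point systems; see \citet{bbf}. For the kernel estimator we use the integration by parts of \citet{nadaraya} and the symmetrization and counting argument of \citet{vc}. What appears to be new is that these tools put the entire risk below the deterministic part of the half-width.

Section~\ref{sec:honest} reduces coverage to a risk bound. Section~\ref{sec:npiv} states the deterministic inequality and the main theorem, Section~\ref{sec:other} treats the other two models, and Section~\ref{sec:concl} discusses the scope of the results. All proofs are in the Appendix.

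\paragraph{Notation.}
For functions on a unit cube, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L_2$ and supremum norms. For an operator $A$ with adjoint $A^*$, put $\|A\|=\sup_{\|x\|\le1}\|Ax\|$ and $\|A\|_{2,\infty}=\sup_{\|x\|\le1}\|Ax\|_\infty$, so that $\|A\|\le\|A\|_{2,\infty}$. For $s>0$, let $\lfloor s\rfloor$ be the greatest integer strictly below $s$. The H\"older ball $C^s_M$ consists of the continuous functions whose derivatives of orders $0,\dots,\lfloor s\rfloor$ are bounded by $M$, those of top order being $(s-\lfloor s\rfloor)$-H\"older with constant $M$. For a real random variable, $\|X\|_{P,2}=(\E X^2)^{1/2}$. One constant $M$ stands for all the bounds that define a class of models. We write $a\lesssim b$ if $a\le Lb$ with $L$ depending only on $M$, the dimensions $p,q$, and the smoothness indices $s,t,\beta>0$. The dependence of $\alpha=\alpha_n$ and $h=h_n$ on $n$ is suppressed.

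\section{Honest uniform confidence sets}\label{sec:honest}
Let $C_n$ be the band $\hat\varphi\pm q_n$, with a possibly random half-width $q_n$. Thus $\varphi\in C_n$ means $\|\hat\varphi-\varphi\|_\infty\le q_n$. Following \citet{li}, the band is called \emph{honest} at level $1-\gamma$ over a class $\Pc$ of distributions if
\[
\liminf_{n\to\infty}\inf_{P\in\Pc}\Pr(\varphi\in C_n)\ge1-\gamma.
\]
If $q_n$ is never smaller than a number $\epsilon_n>0$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr(\varphi\notin C_n)\le\Pr(\|\hat\varphi-\varphi\|_\infty>\epsilon_n)\le\epsilon_n^{-1}\,\E\|\hat\varphi-\varphi\|_\infty,
\end{equation}
however $q_n$ depends on the data. A uniform risk bound of order $o(\epsilon_n)$ therefore proves honesty at every level.

\section{Nonparametric IV}\label{sec:npiv}
\subsection{The model}
In Eq.~\ref{eq:model}, let $\varphi$ be continuous and let $(Z,W)$ have density $f$ on $[0,1]^p\times[0,1]^q$. Put $(T\phi)(w)=\int\phi(z)f(z,w)\dx z$. Let $k_h(x,z)$, for $x,z\in[0,1]$, be a smoothing kernel with bandwidth $h$, such as $h^{-1}k((x-z)/h)$ or a boundary-corrected version of it. For vectors of either dimension write $K_h(x,z)=\prod_jk_h(x_j,z_j)$. The functions $r=T\varphi$ and $f$ are estimated by
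\[
\hat r(w)=\frac1n\sum_{i=1}^nY_iK_h(W_i,w),\qquad \hat f(z,w)=\frac1n\sum_{i=1}^nK_h(Z_i,z)K_h(W_i,w).
\]
With $\hat T$ the integral operator whose kernel is $\hat f$, the Tikhonov estimator is
\begin{equation}\label{eq:tikh}
\hat\varphi=(\alpha I+\hat T^*\hat T)^{-1}\hat T^*\hat r=\hat T^*(\alpha I+\hat T\hat T^*)^{-1}\hat r.
\end{equation}

\subsection{Ill-posedness and regularization error}
We need the following part of the source condition in \citet[Assumption 3.1]{babii}.
\begin{assumption}\label{as:source}
$\varphi=(T^*T)^\beta T^*\psi$, where $\|\psi\|\le M$ and $\|T^*\|_{2,\infty}\le M$.
\end{assumption}
The data enter the error bound through three numbers:
\[
\xi=\|\hat r-\hat T\varphi\|,\qquad \Delta_2=\|\hat T-T\|,\qquad \Delta_\infty=\|\hat T^*-T^*\|_{2,\infty}.
\]
The next result is deterministic and is not specific to the NPIV model.

\begin{proposition}\label{prop:det}
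Let $T$ and $\hat T$ be integral operators with continuous kernels $f$ and $\hat f$, let $\hat r\in L_2$ and $\alpha>0$, and define $\hat\varphi$ by Eq.~\ref{eq:tikh}. If Assumption~\ref{as:source} holds and $f\in C^s_M$, then for every $\ell\in(0,1]$
\[
\|\hat\varphi-\varphi\|_\infty\lesssim\left(\sqrt{\alpha/\ell^p}+\ell^s+\Delta_\infty\right)\frac{\xi+\sqrt\alpha\,\Delta_2}{\alpha}+\Delta_\infty+\alpha^{\beta\wedge1}.
\]
Without the condition $f\in C^s_M$, the bound holds with $\ell^s$ replaced by
\[
\omega(\ell)=\sup\left\{|f(z,w)-f(z',w)|:\ \max_j|z_j-z_j'|\le\ell,\ w\in[0,1]^q\right\}.
\]
\end{proposition}
The factor in parentheses is the gain described in the Introduction.

\subsection{Honest confidence sets}
The sets $C_{n,1-\gamma}$ and $C^*_{n,1-\gamma}$ of \citet{babii} are the bands around $\hat\varphi$ with respective half-widths
\begin{align*}
\hat q_n&=2\|\hat\nu_n^\eta\|_\infty+\frac{3\|\hat T^*\|_{2,\infty}F\|k\|^q\sqrt{2\log(1/\gamma)}+1/\log n}{\alpha\sqrt{nh^q}},\\
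q_n^*&=\frac{c^*_{1-\gamma}\|\hat T^*\|_{2,\infty}+1/\log n}{\alpha\sqrt{nh^q}}.
\end{align*}
Here $F$ is a bound on $|U|$, $\|k\|$ is the $L_2(\R)$ norm of the kernel, $\hat\nu_n^\eta$ is a Rademacher multiplier process, and $c^*_{1-\gamma}$ is a conditional quantile of the supremum norm of a Gaussian multiplier process. We use only that the terms containing them are nonnegative, which gives
\begin{equation}\label{eq:eps}
\hat q_n\wedge q_n^*\ \ge\ \epsilon_n:=\frac{1}{\alpha\sqrt{nh^q}\,\log n}.
\end{equation}

\begin{assumption}\label{as:data}
(i) The observations $(Y_i,Z_i,W_i)$ are i.i.d.\ from Eq.~\ref{eq:model}, and $\E U^2\le M$; (ii) $f\in C^s_M$; (iii) $k_h$ is continuous, $\|k_h(x,\cdot)\|^2\le M/h$ for every $x$, and the supremum norm plus the total variation of $k_h(\cdot,z)$ is at most $M/h$ for every $z$; (iv) the smoothing biases satisfy
\[
\|\E\hat f-f\|_\infty\le Mh^s,\qquad \left\|\varphi-\int K_h(\cdot,z)\varphi(z)\dx z\right\|_\infty\le Mh^t.
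\]
\end{assumption}
All of these conditions are in force in the original theorem. Part (i) weakens $|U|\le F$. In (ii) we display the H\"older radius, on which the constants of the original proof also depend. Part (iii) is the rescaled form of the requirement that $k$ be continuous, square integrable, and of bounded variation.

Part (iv) expresses the order condition on the kernel, given $f\in C^s_M$ and $\varphi\in C^t_M$. A kernel of order $\lfloor s\rfloor\vee\lfloor t\rfloor$ reproduces the Taylor polynomials, and its absolute moments bound the remainders. Near the boundary this requires a corrected kernel, a point that \citet{babii} addresses after his Assumption 3.2. His proof uses both bounds exactly as displayed, and we state them directly so as not to fix a particular correction.\footnote{One correction that gives both bounds is the following. Let $A$ be a local polynomial smoother on $[0,1]$ of degree $\lfloor s\rfloor\vee\lfloor t\rfloor$ with triangular weight. Its kernel vanishes for $|x-z|>h$, is $O(h^{-1})$, and has Lipschitz constant $O(h^{-2})$. The kernel of $A+A^*-A^*A$ has the same properties with $2h$ in place of $h$, reproduces the same polynomials, and is symmetric in $(x,z)$.} We do not need his lower bounds on $f$, $\|T\|$, and $\E[U^2|W]$, or the injectivity of $T$.

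The conditions on the tuning parameters are those of his Assumption 3.2(vi).
\begin{assumption}\label{as:tuning}
The sequences $h$ and $\alpha$ decay polynomially in $n$, and each of the following tends to zero:
\begin{gather*}
nh^t\log^2n,\qquad n\alpha^{2+2(\beta\wedge1)}h^q\log^2n,\qquad n\alpha h^{2s+q}\log^2n,\\
\frac{\alpha\log^3n}{h^p},\qquad\frac{h^{s-q/2}\log n}{\alpha},\qquad\frac{\alpha^{\beta\wedge1}\log n}{h^{q/2}},\qquad\frac{\log n}{\alpha^2nh^{2q}}.
\end{gather*}
\end{assumption}
Finally, the coverage error in the original theorem is
\begin{align*}
\delta_n={}&\left(\frac{h^{(t-q)/2}}{\alpha}+\frac{1}{\sqrt\alpha}\left(\sqrt{\frac{\log h^{-1}}{nh^{p+q}}}+h^s\right)+\alpha^{\beta\wedge1}\right)\alpha\sqrt{nh^q}\,\log n\\
&+\frac{\log n}{\alpha}\left(\frac1{\sqrt{nh^q}}+h^s\right).
\end{align*}

\begin{theorem}\label{thm:main}
Let every $P\in\Pc$ satisfy Assumptions~\ref{as:source} and \ref{as:data}, and let $n\ge3$, $0<h\le1/3$, and $\alpha>0$. There is a constant $L=L(p,q,s,t,\beta,M)$ such that
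\begin{equation}\label{eq:risk}
\sup_{P\in\Pc}\E\|\hat\varphi-\varphi\|_\infty\le L\delta_n\epsilon_n\qquad\text{whenever }\delta_n\le1,
\end{equation}
and, for every $\gamma\in(0,1)$,
\[
\inf_{P\in\Pc}\Pr(\varphi\in C_{n,1-\gamma})\ge1-L\delta_n,\qquad \inf_{P\in\Pc}\Pr(\varphi\in C^*_{n,1-\gamma})\ge1-L\delta_n.
\]
Under Assumption~\ref{as:tuning}, $\delta_n\to0$, so both infima tend to one.
\end{theorem}
Theorem 3.1 of \citet{babii} asserts that the first infimum is at least $1-\gamma-O(\delta_n)$ and that, under Assumption~\ref{as:tuning}, the second has lower limit at least $1-\gamma$. Both assertions follow at once.

\section{Functional regressions and density deconvolution}\label{sec:other}
In the next two models $\hat\varphi$ is again given by Eq.~\ref{eq:tikh}, and $T$ and $\hat T$ are the integral operators with kernels $f$ and $\hat f$.

\subsection{Functional regressions}
Let $Y=\langle Z,\varphi\rangle+U$, where $Z$ and $W$ are continuous random functions on $[0,1]^p$ and $[0,1]^q$, and $\E[UW(w)]=0$ for all $w$. Now
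\[
f(z,w)=\E[Z(z)W(w)],\qquad\hat f(z,w)=\frac1n\sum_{i=1}^nZ_i(z)W_i(w),\qquad\hat r=\frac1n\sum_{i=1}^nY_iW_i.
\]
Both bands of \citet[Section 4.1]{babii} have half-width at least $1/(\alpha\sqrt n\log n)$. His Assumption 4.1 implies the following one.

\begin{assumption}\label{as:flr}
(i) The observations are i.i.d.\ and $\|UW\|\le M$; (ii) the function $(z,w)\mapsto Z(z)W(w)$ lies in $C^s_M$, with $s>p/2$; (iii) $n\alpha^{2+2(\beta\wedge1)}\log^2n\to0$.
\end{assumption}

\begin{theorem}\label{thm:flr}
If every $P\in\Pc$ satisfies Assumptions~\ref{as:source} and \ref{as:flr}, the coverage probabilities of both bands tend to one uniformly over $\Pc$.
\end{theorem}
For each $\gamma$ the coverage thus exceeds $1-\gamma$ for all large $n$, which gives both parts of his Theorem 4.1.

\subsection{Density deconvolution}
Let $Y=Z+U$, where $Z$ and $U$ are independent, $Z$ has a continuous density $\varphi$, and $U$ has a known continuous density $f_U$. All three variables take values in $[0,1]$. The density of $Y$ is $r=T\varphi$, where $f(z,y)=f_U(y-z)$. We take $\hat T=T$ and $\hat r(y)=(nh)^{-1}\sum_iK((Y_i-y)/h)$. The two bands of \citet[Section 4.2]{babii} have half-widths at least
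\begin{equation}\label{eq:deconv}
\frac{6\|K\|\sqrt{2\log(1/\gamma)}\,\|T^*\|_{2,\infty}}{\alpha\sqrt{nh}}\qquad\text{and}\qquad\frac{c^*_{1-\gamma}\|T^*\|_{2,\infty}}{\alpha\sqrt{nh}}.
\end{equation}
Here $\|K\|$ is the $L_2(\R)$ norm, and $c^*_{1-\gamma}$ is the $1-\gamma$ quantile, given the data, of $\|n^{-1/2}\sum_i\varepsilon_i\hat X_i\|_\infty$, where the $\varepsilon_i$ are independent standard normal variables and $\hat X_i(y)=h^{-1/2}K((Y_i-y)/h)-h^{1/2}\hat r(y)$. With the order condition again written as a bias bound, his Assumption 4.2 implies the following one.

\begin{assumption}\label{as:dec}
(i) The observations are i.i.d.; (ii) $K$ is continuous and symmetric, with $0<\|K\|\le M$; (iii) $\|\E\hat r-r\|\le Mh^s$; (iv) $nh\to\infty$, $nh^{2s+1}\to0$, and $nh\alpha^{2+2(\beta\wedge1)}\to0$.
\end{assumption}

\begin{theorem}\label{thm:dec}
If every $P\in\Pc$ satisfies Assumptions~\ref{as:source} and \ref{as:dec}, then for each $\gamma\in(0,1)$ the coverage probabilities of both bands tend to one uniformly over $\Pc$.
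\end{theorem}
As before, this gives both parts of his Theorem 4.3.

\section{Conclusions}\label{sec:concl}
In all three models, honesty follows from a bound on the uniform risk, and the bands are asymptotically conservative. The argument rests on a modulus of continuity for the kernel of $T$ that is common to the whole class. Each of the three models supplies one, although the abstract theorems of \citet{babii} do not assume it.

These results do not say that the critical values can be dropped in samples of practical size. For the NPIV model with $p=q=1$, $h=n^{-1/5}$, and $\alpha=n^{-1/4}$, for example, $\delta_n$ contains a term of order $n^{-1/40}\log^{3/2}n$. They do show that a band around this estimator needs a half-width of smaller order if its limiting coverage is to equal $1-\gamma$.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
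\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}
{\LARGE\textbf{APPENDIX}}
\end{center}

\section{Two bounds on suprema}
\begin{lemma}\label{lem:max}
Let $(Z_i,V_i)$, $i=1,\dots,n$, be i.i.d.\ in $\R^p\times\R$, with $n\ge3$ and $\E V_1^2<\infty$. With vectors ordered coordinatewise,
\[
\E\sup_{y\in\R^p}\left|\frac1n\sum_{i=1}^nV_i\one_{\{y\le Z_i\}}-\E\left[V_1\one_{\{y\le Z_1\}}\right]\right|^2\lesssim\frac{\log n}{n}\,\E V_1^2.
\]
\end{lemma}
\begin{proof}
By left continuity the supremum may be taken over rational $y$. Use Jensen's inequality to replace the inner expectation by the average over an independent copy of the sample, and multiply the resulting symmetric differences by independent random signs $\eta_i$. This bounds the left side by $4n^{-2}\E\sup_yS(y)^2$, where $S(y)=\sum_i\eta_iV_i\one_{\{y\le Z_i\}}$.

Given the sample, there are at most $N=(n+1)^p$ different sums $S(y)$. With $\Sigma=\sum_iV_i^2$, Hoeffding's inequality states that each satisfies $\Pr_\eta(S(y)^2>2\Sigma x)\le2e^{-x}$ for $x>0$. Hence $\Pr_\eta(\sup_yS(y)^2>2\Sigma(x+\log2N))\le e^{-x}$. Integrating over $x$ gives $\E_\eta\sup_yS(y)^2\le2\Sigma(1+\log2N)$. Finally, $\E\Sigma=n\E V_1^2$.
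\end{proof}

\begin{lemma}\label{lem:interp}
Let $T$ have kernel $f\in C^s_M$, and let $v=T^*d+\chi$ with $d\in L_2[0,1]^q$ and $\chi$ continuous. For every $\ell\in(0,1]$,
\[
\|v\|_\infty\lesssim\ell^{-p/2}\|v\|+\ell^s\|d\|+\|\chi\|_\infty.
\]
If $f$ is only continuous, the same holds with $\omega(\ell)$ in place of $\ell^s$.
\end{lemma}
\begin{proof}
Let $Q\subset[0,1]^p$ be a cube of side $\ell$. Expand $f(\cdot,w)$ to order $\lfloor s\rfloor$ at the center of $Q$ and integrate against $d(w)$. This gives a polynomial $\pi$ of degree at most $\lfloor s\rfloor$ with
\[
\rho:=\sup_Q|v-\pi|\lesssim\ell^s\|d\|+\|\chi\|_\infty.
\]
All norms on the space of such polynomials are equivalent, so rescaling $Q$ to the unit cube gives
\[
\sup_Q|\pi|\lesssim\ell^{-p/2}\|\pi\|_{L_2(Q)}\le\ell^{-p/2}\|v\|+\rho.
\]
Thus $\sup_Q|v|\lesssim\ell^{-p/2}\|v\|+\rho$, and the cubes $Q$ cover $[0,1]^p$. For continuous $f$, expand to order zero.
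\end{proof}

\section{General ill-posed inverse problems}
\begin{proof}[Proof of Proposition~\ref{prop:det}]
\emph{Bias.} By Assumption~\ref{as:source}, $\|T\|\le M$ and $\varphi=T^*g$, where $g=(TT^*)^\beta\psi$ satisfies $\|g\|\lesssim1$. Put
\[
g_\alpha=(\alpha I+TT^*)^{-1}TT^*g,\qquad\varphi_\alpha=T^*g_\alpha,
\]
so that $\varphi-\varphi_\alpha=\alpha T^*(\alpha I+TT^*)^{-1}g$. For $0\le\lambda\le M^2$ we have
\[
\frac{\lambda}{\alpha+\lambda}\le1,\qquad\frac{\alpha\sqrt\lambda}{\alpha+\lambda}\le\sqrt\alpha,\qquad\frac{\alpha\lambda^\beta}{\alpha+\lambda}\lesssim\alpha^{\beta\wedge1}.
\]
By the spectral theorem and $\|T^*\|_{2,\infty}\le M$, these give, in order,
\begin{equation}\label{eq:bias}
\|g_\alpha\|\lesssim1,\qquad\|\varphi-\varphi_\alpha\|\lesssim\sqrt\alpha,\qquad\|\varphi-\varphi_\alpha\|_\infty\lesssim\alpha^{\beta\wedge1}.
\end{equation}

\emph{Error in $L_2$.} Put $\hat g=(\alpha I+\hat T\hat T^*)^{-1}\hat r$. Then
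\[
\hat\varphi=\hat T^*\hat g,\quad\alpha\hat g+\hat T\hat\varphi=\hat r,\qquad\text{while}\qquad\varphi_\alpha=T^*g_\alpha,\quad\alpha g_\alpha+T\varphi_\alpha=T\varphi.
\]
Subtracting, we see that $v=\hat\varphi-\varphi_\alpha$ and $d=\hat g-g_\alpha$ satisfy
\begin{align*}
v-\hat T^*d&=a:=(\hat T^*-T^*)g_\alpha,\\
\alpha d+\hat Tv&=b:=(\hat r-\hat T\varphi)+(\hat T-T)(\varphi-\varphi_\alpha).
\end{align*}
Take the inner product of the first equation with $v$ and of the second with $d$, and add. The cross terms on the left cancel, so
\[
\|v\|^2+\alpha\|d\|^2=\langle a,v\rangle+\langle b,d\rangle\le\left(\|a\|^2+\|b\|^2/\alpha\right)^{1/2}\left(\|v\|^2+\alpha\|d\|^2\right)^{1/2}.
\]
By Eq.~\ref{eq:bias}, $\|a\|\lesssim\Delta_2$ and $\|b\|\lesssim\xi+\sqrt\alpha\,\Delta_2$. Therefore
\begin{equation}\label{eq:energy}
\sqrt\alpha\,\|v\|+\alpha\|d\|\lesssim\xi+\sqrt\alpha\,\Delta_2.
\end{equation}

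\emph{Error in the supremum norm.} We have $v=T^*d+\chi$ with $\chi=(\hat T^*-T^*)(d+g_\alpha)$, and $\|\chi\|_\infty\lesssim\Delta_\infty(\|d\|+1)$. Lemma~\ref{lem:interp} yields
\[
\|v\|_\infty\lesssim\ell^{-p/2}\|v\|+(\ell^s+\Delta_\infty)\|d\|+\Delta_\infty,
\]
with $\omega(\ell)$ in place of $\ell^s$ when $f$ is only continuous. Insert Eq.~\ref{eq:energy} and add the last bound of Eq.~\ref{eq:bias}.
\end{proof}

\section{NPIV, functional regressions, and density deconvolution}
In each model we use the following bound for i.i.d.\ random elements of $L_2$, obtained by expanding the square:
\begin{equation}\label{eq:var}
\E\left\|\frac1n\sum_{i=1}^nX_i\right\|^2\le\frac{\E\|X_1\|^2}{n}+\|\E X_1\|^2.
\end{equation}
We also use $\Delta_2\le\|\hat f-f\|$ and $\Delta_\infty\le\sup_z\|\hat f(z,\cdot)-f(z,\cdot)\|$, which follow from the Cauchy--Schwarz inequality.

\subsection{NPIV model}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
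\emph{Three second moments.} Put $\sigma=(nh^q)^{-1/2}$. We claim that
\begin{equation}\label{eq:moments}
\begin{gathered}
\|\xi\|_{P,2}\lesssim\sigma(1+\sqrt n\,h^t),\qquad\|\Delta_2\|_{P,2}\lesssim\sigma h^{-p/2}+h^s,\\
\|\Delta_\infty\|_{P,2}\lesssim\sigma h^{-p}\sqrt{\log n}+h^s.
\end{gathered}
\end{equation}
Let $B=\varphi-\int K_h(\cdot,z)\varphi(z)\dx z$. Then $\hat r-\hat T\varphi$ is the average of the functions $X_i=(U_i+B(Z_i))K_h(W_i,\cdot)$. Assumption~\ref{as:data} and $\E[U|W]=0$ give $\E\|X_1\|^2\lesssim h^{-q}$ and $\|\E X_1\|\lesssim h^{t-q/2}$, so the first bound follows from Eq.~\ref{eq:var}. The second follows in the same way from $X_i(z,w)=K_h(Z_i,z)K_h(W_i,w)-f(z,w)$, for which $\E\|X_1\|^2\lesssim h^{-p-q}$ and $\|\E X_1\|\lesssim h^s$.

For the third, Assumption~\ref{as:data}(iii) shows that $k_h(\cdot,z_j)$ is the distribution function of a signed measure on $[0,1]$ with total variation at most $M/h$. Let $\mu_z$ be the product of these $p$ measures. Then $K_h(x,z)=\int\one_{\{y\le x\}}\,\mu_z(\mathrm{d}y)$, and so
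\[
|\hat f(z,w)-\E\hat f(z,w)|=\left|\int G_w(y)\,\mu_z(\mathrm{d}y)\right|\lesssim h^{-p}\sup_y|G_w(y)|,
\]
where $G_w(y)$ is the centered average in Lemma~\ref{lem:max} with $V_i=K_h(W_i,w)$. The right side does not depend on $z$. Squaring, integrating over $w$, and applying that lemma, we get
\[
\E\sup_z\|\hat f(z,\cdot)-\E\hat f(z,\cdot)\|^2\lesssim h^{-2p}\,\frac{\log n}{n}\,\E\|K_h(W,\cdot)\|^2\lesssim\sigma^2h^{-2p}\log n.
\]
Together with $\|\E\hat f-f\|_\infty\le Mh^s$, this proves Eq.~\ref{eq:moments}.

\emph{Risk and coverage.} Put $\theta=\delta_n/\log n$. Multiplying out the definition of $\delta_n$ gives
\begin{equation}\label{eq:theta}
\theta=\sqrt{nh^t}+\sqrt{\frac{\alpha\log h^{-1}}{h^p}}+\frac{\sqrt\alpha\,h^s}{\sigma}+\frac{\alpha^{1+(\beta\wedge1)}}{\sigma}+\frac\sigma\alpha+\frac{h^s}{\alpha}.
\end{equation}
Suppose that $\delta_n\le1$. Then every summand is at most $\theta\le1/\log n<1$. Since $\log h^{-1}>1$, we have $\alpha/h^p\le\theta^2$, and in particular $\alpha<1$. It follows that
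\[
h^s\le\frac{\theta\sigma}{\sqrt\alpha}\le\frac{\theta\sigma}{\alpha},\qquad\frac{\sigma\sqrt{\log n}}{h^p}\le\frac{\theta^2\sigma\sqrt{\log n}}{\alpha}\le\frac{\theta\sigma}{\alpha},\qquad\alpha^{\beta\wedge1}\le\frac{\theta\sigma}{\alpha}.
\]
Also $\sqrt n\,h^t\le\sqrt{nh^t}\le1$. Hence Eq.~\ref{eq:moments} gives
\[
\|\xi+\sqrt\alpha\,\Delta_2\|_{P,2}\lesssim\sigma,\qquad h^s+\|\Delta_\infty\|_{P,2}\lesssim\frac{\theta\sigma}{\alpha}\le\theta.
\]
Take expectations in Proposition~\ref{prop:det} with $\ell=h$. By the Cauchy--Schwarz inequality,
\[
\E\|\hat\varphi-\varphi\|_\infty\lesssim\left(\sqrt{\alpha/h^p}+h^s+\|\Delta_\infty\|_{P,2}\right)\frac\sigma\alpha+\|\Delta_\infty\|_{P,2}+\alpha^{\beta\wedge1}\lesssim\frac{\theta\sigma}{\alpha}=\delta_n\epsilon_n.
\]
No constant depends on $P$, so Eq.~\ref{eq:risk} is proved. Both coverage bounds now follow from Eqs.~\ref{eq:markov} and \ref{eq:eps}. When $\delta_n>1$ they hold trivially, provided we take $L\ge1$.

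\emph{Tuning parameters.} Under Assumption~\ref{as:tuning}, each summand in Eq.~\ref{eq:theta} is $o(1/\log n)$. For the first, third, fourth, and sixth this is immediate. For the second, use $\alpha\log^3n/h^p\to0$ and $\log h^{-1}=O(\log n)$, the latter because $nh^{2q}\to\infty$. For the fifth,
\[
\left(\frac{\sigma\log n}{\alpha}\right)^2=h^q\log n\cdot\frac{\log n}{\alpha^2nh^{2q}}\to0,
\]
since $h$ decays polynomially. Thus $\delta_n\to0$.
\end{proof}

\subsection{Functional regressions}
\begin{proof}[Proof of Theorem~\ref{thm:flr}]
Here $\hat r-\hat T\varphi=n^{-1}\sum_iU_iW_i$ and $\E\hat f=f$, so Eq.~\ref{eq:var} gives $\|\xi\|_{P,2}+\|\Delta_2\|_{P,2}\lesssim n^{-1/2}$. The ball $C^s_M$ is convex and closed in the supremum norm, so $f\in C^s_M$ and $\hat f-f\in C^s_{2M}$. Lemma~\ref{lem:interp}, applied to $\hat T-T$ with $\chi=0$, gives $\Delta_\infty\lesssim\ell^{-p/2}\Delta_2+\ell^s$. Choosing $\ell=n^{-1/(2s+p)}$ we obtain $\|\Delta_\infty\|_{P,2}\lesssim n^{-\tau}$, where $\tau=s/(2s+p)>1/4$.

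Assumption~\ref{as:flr}(iii) implies $\alpha=o(n^{-1/4})$. For large $n$, Proposition~\ref{prop:det} with $\ell=\alpha^{1/(2s+p)}$ therefore gives
\[
\alpha\sqrt n\,\E\|\hat\varphi-\varphi\|_\infty\lesssim\alpha^\tau+n^{-\tau}+\alpha n^{1/2-\tau}+\alpha^{1+(\beta\wedge1)}\sqrt n=o(1/\log n).
\]
The claim follows from Eq.~\ref{eq:markov}.
\end{proof}

\subsection{Density deconvolution}
\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Now $\Delta_2=\Delta_\infty=0$, and Eq.~\ref{eq:var} gives $\E\xi^2\lesssim(nh)^{-1}+h^{2s}\lesssim(nh)^{-1}$ for large $n$. Assumption~\ref{as:dec}(iv) forces $h\to0$ and $\alpha\to0$. Since $f_U$ is fixed and uniformly continuous, Proposition~\ref{prop:det} with $\ell=\sqrt\alpha$ gives
\[
\alpha\sqrt{nh}\,\E\|\hat\varphi-\varphi\|_\infty\lesssim\alpha^{1/4}+\omega(\sqrt\alpha)+\alpha^{1+(\beta\wedge1)}\sqrt{nh}\to0.
\]
By Markov's inequality, it remains to show that the numerators in Eq.~\ref{eq:deconv} exceed a positive constant with probability tending to one uniformly over $\Pc$. The first is itself a positive constant.

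Given the data, $n^{-1/2}\sum_i\varepsilon_i\hat X_i(y)$ is a centered normal variable with variance $\hat\varsigma^2(y)=(nh)^{-1}\sum_iK^2((Y_i-y)/h)-h\hat r(y)^2$. Hence $c^*_{1-\gamma}\ge z_\gamma\sup_y\hat\varsigma(y)$, where $z_\gamma>0$ is the $1-\gamma$ quantile of $|N(0,1)|$. Because $K$ is symmetric and $Y_i\in[0,1]$,
\[
\sup_y\hat\varsigma^2(y)\ge\int_0^1\hat\varsigma^2(y)\dx y\ge\int_0^{1/(2h)}K^2(u)\dx u-h\|\hat r\|^2.
\]
The last integral tends to $\|K\|^2/2$, and $\E[h\|\hat r\|^2]\le2h(\|T\varphi\|^2+\E\xi^2)\lesssim h$. Thus $c^*_{1-\gamma}\ge z_\gamma\|K\|/2$ with probability tending to one uniformly over $\Pc$.
\end{proof}

\end{document}
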